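# The Gain Cost of Static, Decentralized and Operating-Point-Independent Load Following in Differential Algebraic Power System Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nugroho and Taha proposed following loads and renewables with one small feedback gain that is static, decentralized and independent of the operating point. This paper determines how small such a gain can be in their nonlinear differential algebraic equation (NDAE) model, with unconstrained inputs. Disturbances vary at any rate in a convex set that stops a fraction $\varepsilon$ short of a nondegenerate fold of the network equations, and they are assumed able to excite every generator. As $\varepsilon\to0$, the least gain over all causal controllers that measure generator states has order $\varepsilon^{-1}$. A static decentralized gain shared by operating points that satisfy a rank condition needs exactly order $\varepsilon^{-4/3}+\varepsilon^{-3/2}\Theta^{-1/2}$, where $\Theta$ is any sufficiently large limit on the torque excursion. Two operating points that differ only in voltage level can satisfy this condition. Order $\varepsilon^{-1}$ is recovered by any connected communication graph, by one filter state per generator or, under a nondegeneracy condition, by tuning the gain to each operating point.

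## I. Introduction

Renewable plants and large fluctuating loads can move a power network far from its schedule between two dispatch instants. Generator feedback must then restore the frequency. It must also keep the power balance equations solvable, since an NDAE model breaks down when its state reaches the impasse surface, where these equations become singular [1], [2]. High gain helps with both tasks but amplifies noise. It is therefore natural to ask how much gain a given range of disturbances requires.

Existing designs fall into two groups. The first works with a linearized model. For instance, [3] computes centralized and decentralized gains that bound the peak response to worst-case loads. The second avoids linearization. The study [4] treats the coupling between machines as a quadratically bounded uncertainty and obtains decentralized governors from linear matrix inequalities (LMIs). Nugroho and Taha [5] carry this idea to an NDAE model for load- and renewable-following control (LRFC). They compute one gain for all operating points, minimize a proxy for its norm, observe that it is decentralized, and test it on step disturbances. Later work treats solar plants and composite loads [6], and gives decentralized stability conditions for sets of equilibria in regions where the network equations stay nonsingular [7].

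These works provide designs and sufficient conditions, but no lower bound on the gain. Three other results are close to our question. For fixed control settings, [8] shows that periodic loads near resonance can destroy solvability well below the static loadability limit. Attenuation by high gain is the subject of the theory of almost invariant subspaces [9]. For linear systems, [10] shows that limited model information can favor dynamic controllers. To our knowledge, the growth of the least gain near the impasse surface has not been determined. This paper makes three contributions, under Assumptions 1 and 2 below.

- We find the least static gain, up to constant factors, when a rank condition holds in some communication area. Its order is $\varepsilon^{-4/3}$ without a torque limit and $\varepsilon^{-3/2}$ with a fixed, sufficiently large one. An explicit gain with the sparsity pattern of [5] attains it, and no synthesis method can improve the order.
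- We prove that the optimum over all causal controllers using generator states has order $\varepsilon^{-1}$. We attain it by relaxing any one of the three properties in the title.
- We exhibit the gap with two voltage levels of a general network. For every number of generators $G\ge2$, we also construct operating points for which a shared static gain attains order $\varepsilon^{-1}$ if and only if its communication graph is connected.

Section II states the problem, Section III gives the main theorem and the controllers, and Section IV presents case studies. Section V concludes. Proofs are in the appendices.

**Notation.** The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and spectral norms, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may change between lines. They depend on the scenarios and the communication graph, but not on $\varepsilon$, $\Theta$ or the controller. We write $a\asymp b$ if $cb\le a\le Cb$.

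For a stable proper transfer matrix $H$, let $\|H\|_1$ be $\|H(\infty)\|$ plus the integral of the norm of the impulse response of $H-H(\infty)$. This norm is submultiplicative and invariant under time scaling. It bounds the peak-to-peak gain, and it bounds $\|H(s)\|$ for $\operatorname{Re}s\ge0$.

## II. Power Network Model and Control Objective

### A. Generator and Network Dynamics

We use the model of [5], with $N$ buses and $G$ generators:

$$
\begin{aligned}
\dot\delta_i&=\omega_i-\omega_0,\\
M_i\dot\omega_i&=T_{Mi}-P_{Gi}-D_i(\omega_i-\omega_0),\\
T'_{d0i}\dot E'_i&=-\tfrac{x_{di}}{x'_{di}}E'_i+\tfrac{x_{di}-x'_{di}}{x'_{di}}v_{qi}+E_{fdi},\\
T_{CHi}\dot T_{Mi}&=-T_{Mi}-\tfrac1{R_{Di}}(\omega_i-\omega_0)+T_{ri}.
\end{aligned}\tag{1}
$$

The states are the rotor angle, speed, transient voltage and mechanical torque. The inputs are the field voltage $E_{fdi}$ and the governor reference $T_{ri}$. Bus $i$ has voltage $V_i=v_i\exp(j\theta_i)$. With $v_{di}=v_i\sin(\delta_i-\theta_i)$ and $v_{qi}=v_i\cos(\delta_i-\theta_i)$,

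$$
P_{Gi}=v_{di}\Big(\frac{E'_i-v_{qi}}{x'_{di}}+\frac{v_{qi}}{x_{qi}}\Big),\qquad
Q_{Gi}=\frac{E'_iv_{qi}-v_{qi}^2}{x'_{di}}-\frac{v_{di}^2}{x_{qi}}.\tag{2}
$$

At each bus, the generator's complex power, if any, plus the net injection of loads and renewables equals $V_i\overline{(Y_{\rm bus}V)_i}$. Lines may be lossy. The net injections are $q^0+B_ad$, where $q^0$ is the forecast and the matrix $B_a$ assigns the disturbance $d$ to the buses.

Fix an equilibrium with $d=0$, marked by the superscript $0$. Let $M=\operatorname{Diag}(M_i)$ and $\Delta=\operatorname{Diag}(D_i/M_i)$, and define

$$
\eta=\delta-\delta^0,\quad \nu=\omega-\omega_0\mathbf 1,\quad
\tau=M^{-1}(T_M-T_M^0)-\Delta\nu,\quad e=E'-E'^0 .
$$

Put $x=(\eta,\nu,\tau,e)$, $z=(\eta,e)$ and $y=(v,\theta)$. Without approximation, the model becomes

$$
\dot\eta=\nu,\qquad \dot\nu=\tau+p,\qquad \dot\tau=u_T-\Delta p,\qquad \dot e=u_E+r,\tag{3}
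$$

$$
0=g(z,y,d).\tag{4}
$$

Here (4) collects the $2N$ balance equations. The coupling $w=(p,r)$ is the function of $(z,y)$ given by

$$
p_i=-\frac{P_{Gi}-P_{Gi}^0}{M_i},\qquad
r_i=\frac{x_{di}-x'_{di}}{x'_{di}T'_{d0i}}(v_{qi}-v_{qi}^0).
$$

The new input $u_{Ti}$ is a positive multiple of $T_{ri}-T_{ri}^0$ plus a linear function of $(\nu_i,\tau_i)$. Likewise, $u_{Ei}$ is a positive multiple of $E_{fdi}-E_{fdi}^0$ plus a multiple of $e_i$. The coefficients depend only on the parameters of generator $i$.

### B. Disturbance Scenarios

A solution of (4) is *regular* if $g_y$ is nonsingular, which is the index-one condition of [5]. A solution $(0,y^*,d^*)$ is a *simple fold* if $g_y$ has corank one and its right and left null vectors $\xi,\psi$ can be scaled so that $\psi^\top g_{yy}(\xi,\xi)=-2$.

We use the standard normal form, obtained by Lyapunov–Schmidt reduction [11] and the Morse lemma with parameters. There are smooth maps $\Upsilon$ and $m$ such that the solutions of (4) near the fold are exactly

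$$
y=\Upsilon(z,d,\zeta),\qquad \zeta^2=m(z,d),\tag{5}
$$

and they are regular exactly when $\zeta\neq0$. At $(0,d^*)$ we have $m=0$, $\nabla_dm=g_d^\top\psi$ and

$$
\nabla_zm=g_z^\top\psi=:\ell=(\ell_\delta,\ell_E).
$$

The *normal* $\ell$ is the usual normal vector to a fold [12], taken here in the generator states.

A *scenario* consists of a network, an equilibrium, and a compact convex set $\mathcal D$ with $0$ in its interior, subject to the following assumptions.

**Assumption 1.** The equation $g(0,y,d)=0$ has a continuous solution $y^0(d)$ on $\mathcal D$ through the equilibrium, which is regular except at one point $d^*\in\partial\mathcal D$. That point is a simple fold with $\psi^\top g_dd^*<0$ and $\ell_E\ne0$. Moreover, $m(0,d)\ge c|d-d^*|^2$ for $d\in\mathcal D$ near $d^*$.

**Assumption 2.** The derivative of $d\mapsto w(0,y^0(d))$ at $d=0$ is onto $\mathbb R^{2G}$.

Assumption 1 describes a disturbance set enlarged until it first touches the solvability limit. If a regular branch along a segment $[0,d^*)$ ends in such a fold, the convex hull of $d^*$ and a small ball about $0$ satisfies the assumption. Indeed, $m(0,d)\ge c|d-d^*|$ near the tip, and the implicit function theorem covers the rest.

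Assumption 2 holds if all bus injections are uncertain and every generator has $x_{di}\neq x'_{di}$ and $P_{Gi}^0\ne0$. In that case $d$ can move $y$ in every direction, and (2) shows that $(v_{di},v_{qi})\mapsto(P_{Gi},v_{qi})$ has a nonsingular Jacobian.

### C. Admissible Controllers

As in [5], controllers see only the deviations of the generator states from the schedule. A *controller* is a causal map from continuous signals $x$ to continuous signals $u=(u_T,u_E)$ that sends zero to zero. Its *gain*, assumed finite, is the least $\kappa$ such that

$$
|u(t)-\tilde u(t)|\le\kappa\sup_{t'\le t}|x(t')-\tilde x(t')|
$$

for all pairs of signals and all $t$. A *static gain* $u=Kx$ has $\kappa=\|K\|$. Returning to the variables of (1) changes $1+\kappa$ by a bounded factor and preserves the structures considered below.

Fix $J\ge1$ scenarios with the same generator parameters, and write $\mathcal D_\varepsilon=(1-\varepsilon)\mathcal D$. A controller is *$(\varepsilon,\Theta)$-admissible* if the following holds in each scenario. For every continuous $d:[0,\infty)\to\mathcal D_\varepsilon$, the closed loop started at $x(0)=0$, $y(0)=y^0(d(0))$ has a continuous regular solution on $[0,\infty)$, and

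$$
|T_M(t)-T_M^0|\le\Theta\quad\text{for all }t.
$$

The value $\Theta=\infty$ is allowed. Regular solutions are unique by Picard iteration. A constant $d$ represents a step at $t=0$.

## III. The Least Gain for LRFC

### A. Matching Lower and Upper Bounds

Let $\mathcal C$ be an undirected communication graph on the generators. A static gain *conforms* to $\mathcal C$ if each generator uses only its own states and those of its neighbors. It is *decentralized* if it conforms to the graph without edges. The gains reported in [5] have the narrower pattern

$$
u_{Ti}\ \text{depends only on}\ (\eta_i,\nu_i,\tau_i),\qquad u_{Ei}\ \text{depends only on}\ e_i.\tag{6}
$$

An *area* is a connected component $S$ of $\mathcal C$. Let $L_S\in\mathbb R^{J\times2|S|}$ have as its rows the normals of the scenarios, restricted to the generators in $S$. The area is *rigid* if $\ker L_S=\{0\}$. It is *flexible* if $\ker L_S$ contains a vector $n=(n_\delta,n_E)$ with every entry of $n_\delta$ nonzero. Define

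$$
\Phi(\varepsilon,\Theta)=\varepsilon^{-4/3}+\varepsilon^{-3/2}\,\Theta^{-1/2}.
$$

**Theorem 1.** *Let each scenario satisfy Assumptions 1 and 2. There are $\varepsilon_0,\Theta_0>0$ such that the following hold uniformly for $0<\varepsilon\le\varepsilon_0$ and $\Theta_0\le\Theta\le\infty$. Each infimum is over $(\varepsilon,\Theta)$-admissible controllers of the stated class.*

*(a) If some area is rigid, the infimum of $\|K\|$ over conforming static gains is $\asymp\Phi(\varepsilon,\Theta)$. A gain with pattern (6) attains this order.*

*(b) If every area is flexible, that infimum is $\asymp\varepsilon^{-1}$. This applies whenever $\mathcal C$ is connected.*

*(c) The infimum of the gain over all controllers is $\asymp\varepsilon^{-1}$. A decentralized linear controller with one state per generator attains this order.*

*(d) If $\ell_\delta\ne0$ in some scenario, the infimum over static gains with pattern (6) is $\asymp\Phi(\varepsilon,\Theta)$, even when $J=1$.*

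*Under the controllers that attain these orders, whenever $d(t)$ converges, the state converges to a locally exponentially stable equilibrium with $\omega=\omega_0\mathbf 1$.*

The proof is given in Appendices A–C. Suppose that all maximal minors of $L_S$ are nonzero. Then $S$ is rigid if $J\ge2|S|$. Otherwise every column is a combination of the others, so a generic null vector has no zero entry and $S$ is flexible. With normals in this general position, the largest number of scenarios that a disconnected architecture can serve at order $\varepsilon^{-1}$ is therefore $2\min_S|S|-1$.

The gap arises because static torque feedback has two effects. It damps the fast rotor oscillation, and it creates an angle offset under sustained load. A rigid area must keep both the oscillation and the offset of order $\varepsilon$. A flexible area can place the offset along $n$, where it has no first-order effect on solvability.

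### B. Controllers Attaining the Bounds

Each design has a large parameter $\lambda$, chosen in Appendix C.

*Design I* has pattern (6) and two further parameters $a,\mu$:

$$
u_T=-(a+\mu)\tau-(\lambda^2+a\mu)\nu-\mu\lambda^2\eta,\qquad u_E=-\lambda^2e.\tag{7}
$$

*Design II* is applied in each flexible area. Dividing $(\eta_i,\nu_i,\tau_i,p_i,u_{Ti})$ by $n_{\delta i}$ preserves (3), so we may take $n_\delta=\mathbf 1$. Let $b$ be the unit vector of one generator, and let $\mathcal L$ be the Laplacian of a suitably weighted spanning tree of the area. With $A_0=bb^\top$, $B_0=\mathcal L+bb^\top$ and $\Gamma=\operatorname{Diag}(n_E)$, set

$$
\begin{aligned}
u_T&=-(I+\lambda A_0)\tau-(\lambda^2B_0+\lambda A_0)\nu-\lambda^2B_0\eta,\\
u_E&=\Gamma\nu-\lambda^2(e-\Gamma\eta).
\end{aligned}\tag{8}
$$

*Design III* is decentralized and uses a lead filter started at rest:

$$
u_T=-\tau-\frac{\lambda(s+1)}{s+\lambda}\tau-\lambda^2(\nu+\eta),\qquad u_E=-\lambda^2e.\tag{9}
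$$

**Remark 1.** The lower bounds hold however the gain is computed. We prove the upper bounds directly because the LMI of [5], as printed in the arXiv version, is infeasible. It requires $R^\top A_a^\top+A_aR+\bar\epsilon G_aG_a^\top\prec0$ with $\bar\epsilon>0$, while the square matrix $A_a$ in its Appendix A has a zero block column. A null vector of $A_a^\top$ contradicts this inequality.

## IV. Analytical Case Studies

The three propositions of this section are proved in Appendix D. Throughout, $\varepsilon$ is small and $\Theta\ge\Theta_0$.

### A. Two Voltage Levels on the Same Network

Given a scenario and $h>0$, multiply its bus and transient voltages by $h$, and multiply $q^0$ and $\mathcal D$ by $h^2$. Keep all angles and choose the reference inputs to hold the new equilibrium. We call the result the *rescaled scenario*.

**Proposition 1.** *Take a scenario with $\ell_\delta\ne0$ and all $\ell_{Ei}\ne0$, together with its rescaling by any fixed $h\ne1$. The least norm of a static decentralized gain admissible for both is $\asymp\Phi(\varepsilon,\Theta)$. The least gain is $\asymp\varepsilon^{-1}$ if one allows a filter state per generator, a connected communication graph, or a separate gain for each scenario.*

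Equivalently, a shared static decentralized gain of size $\kappa$ must give up a fraction of order $\kappa^{-3/4}$ of the disturbance range, or $\kappa^{-2/3}$ under a fixed torque limit. Each relaxation reduces this fraction to order $\kappa^{-1}$.

### B. A Network Where Connectivity Is Necessary

Connect $G\ge2$ identical machines with $x_q=x'_d<x_d$ to one load bus by identical lossless lines. The forecast is a small positive active load at that bus, and all bus injections are uncertain.

**Proposition 2.** *On this network there are $2G-1$ scenarios, with operating points arbitrarily close to one another, such that the following holds for every graph $\mathcal C$. The least norm of an admissible conforming static gain is $\asymp\varepsilon^{-1}$ if $\mathcal C$ is connected, and $\asymp\Phi(\varepsilon,\Theta)$ otherwise.*

Thus two centralized areas that do not communicate need the same order of gain as $G$ isolated controllers.

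### C. Step Disturbances

Step tests alone do not reveal the gap.

**Proposition 3.** *For any finite family of scenarios, there is a gain with pattern (6) and norm $O(\varepsilon^{-1})$ that, for every constant $d\in\mathcal D_\varepsilon$, keeps the solution regular, keeps the torque excursion $O(1)$, and restores the frequency.*

If some scenario has $\ell_\delta\neq0$, Theorem 1(d) shows that this gain fails under a time-varying disturbance from the same sets.

## V. Summary and Open Questions

Under Assumptions 1 and 2, one rigid area raises the least static gain from order $\varepsilon^{-1}$ to order $\varepsilon^{-4/3}+\varepsilon^{-3/2}\Theta^{-1/2}$. In that case the sparsity pattern of [5] is optimal in order among conforming static gains, while connected communication or controller memory improves the exponent.

The results are asymptotic, and their constants depend on the network. They concern model (1), which has no input saturation or line dynamics, and they allow arbitrarily fast disturbances. Three questions remain: *(i)* the order when no area is rigid but some area is not flexible, which we only place between $\varepsilon^{-1}$ and $\Phi$; *(ii)* directed communication; and *(iii)* disturbances of bounded rate.

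## References

[1] I. A. Hiskens and D. J. Hill, "Energy functions, transient stability and voltage behaviour in power systems with nonlinear loads," *IEEE Trans. Power Syst.*, vol. 4, no. 4, 1989.

[2] V. Venkatasubramanian, H. Schättler, and J. Zaborszky, "Local bifurcations and feasibility regions in differential-algebraic systems," *IEEE Trans. Autom. Control*, vol. 40, no. 12, 1995.

[3] A. F. Taha, M. Bazrafshan, S. Nugroho, N. Gatsis, and J. Qi, "Robust control for renewable-integrated power networks considering input bound constraints and worst-case uncertainty measure," arXiv:1802.09071.

[4] D. D. Šiljak, D. M. Stipanović, and A. I. Zečević, "Robust decentralized turbine/governor control using linear matrix inequalities," *IEEE Trans. Power Syst.*, vol. 17, no. 3, 2002.

[5] S. A. Nugroho and A. F. Taha, "Load and renewable-following control of linearization-free differential algebraic equation power system models," arXiv:2104.05957.

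[6] M. Nadeem, M. Bahavarnia, and A. F. Taha, "Robust feedback control of power systems with solar plants and composite loads," arXiv:2310.00744.

[7] P. Yang, L. Yang, and F. Liu, "Decentralized and equilibrium-set-oriented stability analysis and control for power systems," arXiv:2609.00497.

[8] M. A. Desai, G. Valverde, and G. Hug, "Loadability limits under periodic load forcing," arXiv:2608.21256.

[9] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, no. 1, 1981.

[10] F. Farokhi, C. Langbort, and K. H. Johansson, "Decentralized disturbance accommodation with limited plant model information," arXiv:1112.5032.

[11] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, vol. I. Springer, 1985.

[12] I. Dobson, "Observations on the geometry of saddle node bifurcation and voltage collapse in electrical power systems," *IEEE Trans. Circuits Syst. I*, vol. 39, no. 3, 1992.

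[13] M. Zamani and H. Lin, "Structural controllability of multi-agent systems," in *Proc. American Control Conf.*, 2009.

## Appendix A: Reduction to the Linear System (3)

Fix a scenario. There are finitely many, so the constants can be chosen common to all.

**Lemma 1.** *There are $c_0,C_0,\rho>0$ such that the following hold for small $\varepsilon$.*

*(a) Let $\mathcal Z_\varepsilon=\{z:|\ell^\top z|+|z|^2\le c_0\varepsilon\}$. On $\mathcal Z_\varepsilon\times\mathcal D_\varepsilon$, equation (4) has a continuous regular solution $\phi(z,d)$ extending $y^0$. The map $W(z,d)=w(z,\phi(z,d))$ satisfies $|W|\le C_0$ and $\|W_z\|\le C_0\varepsilon^{-1/2}$.*

*(b) Close (3) with an $(\varepsilon,\Theta)$-admissible controller, and drive it from rest by any continuous signal $w$ with $|w|\le\rho$. If $|z|\le\rho$ on $[0,t_1]$, then at time $t_1$*

$$
|T_M-T_M^0|\le\Theta,\qquad \ell^\top z\ge-C_0(\varepsilon+|z|^2).\tag{10}
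$$

*Proof.* Let $U=\{d\in\mathcal D:|d-d^*|\le2\rho_1\}$. Choose $\rho_1$ so small that $0\notin U$, that (5) and the quadratic bound of Assumption 1 apply on $U$, and that $\nabla_dm(z,d)^\top d'\le-c_1<0$ for $d,d'\in U$ and small $z$. The set $U\setminus\{d^*\}$ is connected. After a choice of sign for $\zeta$, we therefore have $y^0(d)=\Upsilon(0,d,\sqrt{m(0,d)})$ on $U$.

On the compact set $\{d\in\mathcal D:|d-d^*|\ge\rho_1\}$, the implicit function theorem extends $y^0$ to $|z|\le\rho_2$, with bounded derivatives. For small $\rho_2$ we have $m>0$ on the overlap with $U$, and the extension agrees there with $\Upsilon(z,d,\sqrt m)$ by local uniqueness. The two formulas define a regular branch $\phi$, with $W$ bounded, on

$$
\Omega=\{(z,d):|z|<\rho_2,\ d\in\mathcal D\}\setminus\{(z,d):|d-d^*|\le\rho_1,\ m(z,d)\le0\}.
$$

**(a)** Let $d=(1-\varepsilon)d'$ with $d'\in\mathcal D$ and $|d-d^*|\le\rho_1$. Then $d'\in U$ for small $\varepsilon$, and $m(z,d)\ge m(z,d')+c_1\varepsilon$. Taylor's theorem and Assumption 1 give

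$$
m(z,d')\ge c|d'-d^*|^2+\ell^\top z-C|z||d'-d^*|-C|z|^2\ge\ell^\top z-C'|z|^2 .
$$

For small $c_0$, it follows that $m(z,d)\ge c_1\varepsilon/2$ on $\mathcal Z_\varepsilon$. Differentiating $\Upsilon(z,d,\sqrt m)$ gives the bound on $W_z$. For the remaining $d$, the derivative is bounded.

**(b)** By Assumption 2 and the implicit function theorem, there are $\rho<\rho_2$ and a smooth map $\Psi$ such that

$$
W(z,\Psi(z,w))=w,\qquad \Psi(z,w)\in\tfrac12\mathcal D\setminus U\qquad\text{for }|z|,|w|\le\rho .
$$

On $[0,t_1]$, the given trajectory is thus the NDAE trajectory for the disturbance $d(t)=\Psi(z(t),w(t))\in\mathcal D_\varepsilon$. This proves the torque bound.

Suppose that $m(z(t_1),(1-\varepsilon)d^*)<0$. Extend $d$ linearly to reach $(1-\varepsilon)d^*$ at a time $t_2>t_1$, and hold it there. By local uniqueness, $y=\phi(z,d)$ as long as $(z,d)\in\Omega$. During this time $w$ is bounded, so Gronwall's inequality gives $|z-z(t_1)|=O(t_2-t_1)$ on $[t_1,t_2]$, with a constant depending on the controller. For $t_2$ close to $t_1$, the pair $(z,d)$ must therefore leave $\Omega$ by time $t_2$, at a point where $m=0$. By continuity $y=\Upsilon(z,d,0)$ there. This solution is singular, which contradicts admissibility.

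Hence $m(z(t_1),(1-\varepsilon)d^*)\ge0$, and Taylor's theorem gives (10). ∎

For a linear controller, let $\mathcal T$ be the closed-loop transfer matrix of (3) from $w$ to $z$, and let $H$ be its block from $p$ to $\eta$. The transfer matrix from $p$ to $M^{-1}(T_M-T_M^0)$ is

$$
(s^2I+s\Delta)H-I.\tag{11}
$$

**Lemma 2.** *There is $c_2>0$ with the following property for small $\varepsilon$. Suppose that a linear controller makes (3) internally exponentially stable and that*

$$
\|\ell^\top\mathcal T\|_1+\|\mathcal T\|_1^2\le c_2\varepsilon.\tag{12}
$$

*Then every continuous disturbance in $\mathcal D_\varepsilon$ yields a regular solution on $[0,\infty)$ with $|w|\le C_0$, and the last assertion of Theorem 1 holds.*

*Proof.* While $z\in\mathcal Z_\varepsilon$ we have $|w|\le C_0$, so $|\ell^\top z|+|z|^2\le(C_0+C_0^2)c_2\varepsilon$. For small $c_2$ this is at most $c_0\varepsilon/2$. Thus $z$ never leaves $\mathcal Z_\varepsilon$, and the solution is global.

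Decrease $c_2$ so that $C_0\varepsilon^{-1/2}\|\mathcal T\|_1\le1/2$, and let $d(t)\to d_\infty$. The map $z\mapsto\mathcal T(0)W(z,d_\infty)$ is a contraction of the convex set $\mathcal Z_\varepsilon$ into itself. Its fixed point $z_\infty$ satisfies

$$
\limsup|z-z_\infty|\le\|\mathcal T\|_1\limsup|W(z,d)-W(z_\infty,d_\infty)|\le\tfrac12\limsup|z-z_\infty|.
$$

Hence $z$ and $w$ converge, and so does the full state. The limit of $\nu=\dot\eta$ must be zero. The linearization at the limit is a feedback loop of $\mathcal T$ and $W_z$ with loop gain at most $1/2$, so it is exponentially stable. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 1

The exponents come from the following lemma, whose constants do not depend on the number of generators.

**Lemma 3.** *Close (3) with a static gain of norm at most $\kappa>0$, and let $\mathcal T_p$ be the transfer matrix from $p$ to $z$. Suppose that, for $\operatorname{Re}s\ge0$,*

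$$
\|\mathcal T_p(s)\|\le\gamma,\qquad \|(s^2I+s\Delta)H(s)\|\le\sigma,
$$

*where $1\le\sigma\le\infty$. If $\gamma$ is small in terms of $\|\Delta\|$, then $\kappa\ge c(\gamma^{-4/3}+\gamma^{-3/2}\sigma^{-1/2})$.*

*Proof.* Write $u_T=-A\tau-B\nu-Fz$, and put $\Pi(s)=s^2I+sA+B$. Substituting $\tau=(s^2H-I)p$ into the third equation of (3) gives

$$
s\,\Pi(s)H(s)=sI+A-\Delta-F\mathcal T_p(s).
$$

At $s=0$ this reads $A-\Delta=F\mathcal T_p(0)$. Therefore $\|A\|\le\alpha:=\kappa\gamma+\|\Delta\|$, and

$$
\Pi(s)H(s)=I+F\big(\mathcal T_p(0)-\mathcal T_p(s)\big)/s .
$$

For $\operatorname{Re}s\ge0$ and $|s|\ge4\alpha$, the last term has norm at most $1/2$, and $\|\Delta/s\|\le1/4$. Thus $\Pi(s)$ is invertible and

$$
\|\Pi(s)^{-1}\|\le2\|H(s)\|\le\min\{2\gamma,\ 3\sigma/|s|^2\}.\tag{13}
$$

Take any complex eigenvalue $\beta$ of $B$, with unit eigenvector $\varphi$.

If $|\beta|<16\alpha^2$, then $|\Pi(4\alpha)\varphi|\le36\alpha^2$. By (13), $72\gamma\alpha^2\ge1$. For small $\gamma$ this gives $\kappa\ge c\gamma^{-3/2}$, which suffices.

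Otherwise choose $s$ with $s^2=-\beta$ and $\operatorname{Re}s\ge0$. Then $4\alpha\le|s|\le\sqrt\kappa$ and $\Pi(s)\varphi=sA\varphi$. By (13),

$$
1\le2\gamma\alpha|s|,\qquad 1\le3\sigma\alpha/|s|.\tag{14}
$$

The first inequality gives $1\le2\gamma^2\kappa^{3/2}+2\|\Delta\|\gamma\kappa^{1/2}$. If $\kappa\le\frac12\gamma^{-4/3}$, the right side is at most $2^{-1/2}+2\|\Delta\|\gamma^{1/3}$, which is less than $1$ for small $\gamma$. Hence $\kappa>\frac12\gamma^{-4/3}$, and so $\alpha\le2\kappa\gamma$ for small $\gamma$. Multiplying the inequalities in (14) now gives $1\le24\sigma\kappa^2\gamma^3$. ∎

**Rigid areas, part (a).** Let $K$ be admissible and conforming, and let $S$ be rigid. Drive (3) with $r=0$ and a continuous $p$ supported on $S$, with $|p|\le\rho$. The state stays supported on $S$, and its trajectory is the same in all scenarios. Reversing the sign of $p$ reverses that of $z$. Applying (10) to both signs and all scenarios bounds $|L_Sz|$ by $C(\varepsilon+|z|^2)$. Since $L_S$ is injective,

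$$
|z|\le C_1(\varepsilon+|z|^2)\quad\text{as long as }|z|\le\rho.\tag{15}
$$

If $4C_1^2\varepsilon<1$ and $2C_1\varepsilon<\rho$, then (15) excludes the value $|z|=2C_1\varepsilon$. By continuity, $|z|<2C_1\varepsilon$ for all time, so the torque bound in (10) also holds for all time.

A finite-dimensional linear system with finite peak-to-peak gain has an integrable impulse response. Separating real and imaginary parts shows that its transfer matrix is bounded on $\operatorname{Re}s\ge0$ by twice that gain. By (11), Lemma 3 therefore applies to the area $S$ with $\gamma=4C_1\varepsilon/\rho$ and $\sigma=1+C\Theta$. Taking $\Theta_0\ge1$, we obtain $\|K\|\ge c\,\Phi(\varepsilon,\Theta)$.

**Pattern (6), part (d).** Choose a scenario and an index $i$ with $\ell_{\delta i}\ne0$, and excite only $p_i$. Then $\eta_i$ is the only nonzero entry of $z$, so (10) again gives (15). The rest of the argument is unchanged, with $S=\{i\}$.

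**All controllers, parts (b) and (c).** Take an admissible controller of gain $\kappa$. Apply the constant signal $p=0$, $r=-\rho\ell_E/|\ell_E|$, and put $\bar w=(0,0,0,r)$. By (3),

$$
|\dot x(t)-\bar w|\le(1+\kappa)\sup_{t'\le t}|x(t')| .
$$

Suppose that $(1+\kappa)t\le|\ell_E|/(2|\ell|)$. Integration gives first $|x(t)|\le2\rho t$ and then $|x(t)-t\bar w|\le(1+\kappa)\rho t^2$. Hence $\ell^\top z(t)\le-\rho|\ell_E|t/2$.

For $t=4C_0\varepsilon/(\rho|\ell_E|)$, we would get $\ell^\top z\le-2C_0\varepsilon$ and $|z|=O(\varepsilon)$, contradicting (10) for small $\varepsilon$. The supposition therefore fails at this $t$, so $\kappa\ge c/\varepsilon$. ∎

## Appendix C: Proof of the Upper Bounds in Theorem 1

For each design we verify stability and (12). The torque does not respond to $r$, so it is bounded using (11) and $|w|\le C_0$. We repeatedly use $\|1/(s+\mu)\|_1=1/\mu$ and $\|s/(s+\mu)\|_1=2$.

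**Design I, parts (a) and (d).** Each generator has the stable characteristic polynomial $(s+\lambda^2)(s+\mu)(s^2+as+\lambda^2)$. Also $e=r/(s+\lambda^2)$, and

$$
H=\Big(I+\frac{aI-\Delta}{s+\mu}\Big)f,\qquad f=\frac1{s^2+as+\lambda^2}.\tag{16}
$$

For $0<a\le\lambda$, the impulse response of $f$ is $\exp(-at/2)\sin(\varpi t)/\varpi$, where $\varpi^2=\lambda^2-a^2/4$. Differentiating it gives

$$
\|s^kf\|_1\le C\lambda^{k-1}/a,\qquad k=0,1,2.\tag{17}
$$

Take $a=\lambda/\chi$ and $\mu=\lambda/\chi^2$ with $1\le\chi\le\lambda^{1/2}$, so that $1\le\mu\le a\le\lambda$. The identity

$$
\frac{\lambda^2f}{s+\mu}=\frac1{s+\mu}-\frac s{s+\mu}(s+a)f
$$

gives $\|f/(s+\mu)\|_1\le C\chi^2\lambda^{-3}$. Together with (16) and (17), this yields

$$
\|s^kH\|_1\le C\chi\lambda^{k-2},\qquad k=0,1,2.
$$

Thus $\|\mathcal T\|_1\le C\chi\lambda^{-2}$, and $|w|\le C_0$ implies a torque excursion of at most $C_2\chi$. Let $\Theta_0\ge C_2$ and choose

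$$
\chi=\min\{\varepsilon^{-1/3},\Theta/C_2\},\qquad \lambda^2=C_3\chi/\varepsilon .
$$

For $C_3\ge1$ we have $\chi^4\le\lambda^2$, as required, and for large $C_3$ condition (12) holds. The gain is $O(\mu\lambda^2)=O(\varepsilon^{-3/2}\chi^{-1/2})=O(\Phi)$.

**Design II, part (b).** We need positive tree weights for which no eigenvector of $B_0$ is orthogonal to $b$. This is a form of the known single-leader controllability of connected graphs [13], and it has a short proof.

Grow the tree from the vertex of $b$, one leaf at a time. The property holds for one vertex, and it forces all eigenvalues to be simple. Attach a leaf with a sufficiently small weight. The eigenvectors that continue the old ones remain nonorthogonal to $b$. The new eigenvalue is the smallest, and its eigenvector is positive by the Perron–Frobenius theorem.

Note that $B_0\succ0$ and $B_0\mathbf 1=b$. If $(s^2I+sA_0+B_0)\varphi=0$ with $|\varphi|=1$, then

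$$
s^2+s|b^\top\varphi|^2+\varphi^*B_0\varphi=0 .
$$

Here $b^\top\varphi\ne0$, since otherwise $\varphi$ would be an eigenvector of $B_0$ orthogonal to $b$. Hence $\operatorname{Re}s<0$. By time scaling, $\Pi=s^2I+\lambda sA_0+\lambda^2B_0$ satisfies $\|s^k\Pi^{-1}\|_1\le C\lambda^{k-2}$ for $k=0,1,2$.

Under (8), the characteristic polynomial of the area is $(s+1)^{|S|}(s+\lambda^2)^{|S|}\det\Pi$, which is stable. Moreover,

$$
e=\Gamma\eta+\frac r{s+\lambda^2},\qquad H=\Pi^{-1}\Big(I+\frac{\lambda bb^\top-\Delta}{s+1}\Big).
$$

In particular, $\|sH\|_1+\|s^2H\|_1\le C$ for $\lambda\ge1$, which bounds the torque by a constant. Since $\Pi\mathbf 1=s^2\mathbf 1+\lambda sb+\lambda^2b$,

$$
H-\frac{\mathbf 1b^\top}{\lambda(s+1)}
=\Pi^{-1}\Big(I-\frac\Delta{s+1}\Big)-\frac s{s+1}\,\Pi^{-1}\Big(\frac s\lambda\mathbf 1+b\Big)b^\top .
$$

The right side has norm $O(\lambda^{-2})$. Up to an error of that order in $\|\cdot\|_1$, the area's response is therefore

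$$
z=\frac{n\,b^\top p}{\lambda(s+1)} .
$$

Every normal annihilates $n$. Summing over the areas gives $\|\mathcal T\|_1\le C\lambda^{-1}$ and $\|\ell^\top\mathcal T\|_1\le C\lambda^{-2}$. Thus (12) holds for $\lambda^2=C_3/\varepsilon$ with $C_3$ large, and the gain is $O(\lambda^2)$.

Finally, $g$ is unchanged by a common shift of all rotor and bus angles. Differentiating this identity and using $\psi^\top g_y=0$ gives $\ell_\delta^\top\mathbf 1=0$. The single area of a connected graph is therefore flexible, with $n=(\mathbf 1,0)$.

**Design III, part (c).** The polynomial $\pi=s^3+2\lambda s^2+\lambda^2s+\lambda^3$ is stable by Routh's criterion. Each generator has characteristic polynomial $(s+1)(s+\lambda^2)\pi$, and

$$
H=\frac1\pi\Big((s+2\lambda)I-\frac{s+\lambda}{s+1}\Delta\Big).
$$

Time scaling gives $\|s^kH\|_1\le C\lambda^{k-2}$ for $k=0,1,2$. Hence (12) holds for $\lambda^2=C_3/\varepsilon$ with $C_3$ large, and the torque is bounded by a constant. The filter in (9) has norm at most $2\lambda$, so the gain is $O(\lambda^2)$.

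Choosing $\Theta_0$ above the torque constants of the three designs completes the proof of Theorem 1. ∎

## Appendix D: Proofs of Propositions 1–3

**Proposition 1.** The rescaling multiplies every term of (4) by $h^2$. It preserves Assumptions 1 and 2, and the new normal is proportional to $(\ell_\delta,\ell_E/h)$. Choose $i$ with $\ell_{\delta i}\ne0$. The determinant of $L_{\{i\}}$ is a nonzero multiple of $\ell_{\delta i}\ell_{Ei}(h^{-1}-1)$, so this area is rigid. For a single scenario, each one-generator area is flexible, with $n=(1,-\ell_{\delta i}/\ell_{Ei})$. Theorem 1(a)–(c) gives all the claims. ∎

**Proposition 2.** Take $(\delta^0,E'^0)$ near $(0,\mathbf 1)$, with the reference inputs chosen to hold the equilibrium, and increase the active load $P$. With no other injections, the machines and lines reduce to a source

$$
\bar E=\frac1G\sum_iE'_i\exp(j\delta_i)
$$

behind a reactance $X$. Write the load voltage as $V_{\rm r}+jV_{\rm i}$ in the frame of $\bar E$. The balance equations become

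$$
V_{\rm i}=-\frac{PX}{|\bar E|},\qquad
\Big(V_{\rm r}-\frac{|\bar E|}2\Big)^2=\frac{|\bar E|^2}4-\frac{P^2X^2}{|\bar E|^2}.
$$

On the upper branch, all terminal voltages have positive real part in this frame, so the reduction is nonsingular. The branch is regular for $P<|\bar E|^2/(2X)$ and ends in a simple fold transversal to the load direction. Its normal is a positive multiple of $\nabla_z|\bar E|^2$, and $\ell_E\ne0$ by homogeneity in $E'$. Each $P_{Gi}^0$ is close to $1/G$ times the forecast load and is therefore nonzero. The constructions following Assumptions 1 and 2 now provide a scenario.

Suppose that $n$ is orthogonal to the normals of all operating points in a nonempty open set. By analyticity, the derivative along $n$ of

$$
G^2|\bar E|^2=\sum_{i,k}E'_iE'_k\cos(\delta_i-\delta_k)
$$

vanishes identically. Its part linear in $E'$ gives $\sum_in_{Ei}\cos(\delta_i-\delta_k)\equiv0$ for each $k$, and averaging over the angles gives $n_E=0$. Its quadratic part gives $n_{\delta i}=n_{\delta k}$ for all $i,k$.

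We can thus choose $2G-1$ operating points in the open set whose normals have common kernel $\operatorname{span}\{(\mathbf 1,0)\}$. No nonzero vector of this kernel is supported on a proper subset of the generators. Every area of a disconnected graph is therefore rigid, and Theorem 1(a),(b) applies. ∎

**Proposition 3.** Use (7) with $a=\mu=1$ and $\lambda^2=C_3/\varepsilon$, so that the gain is $O(\varepsilon^{-1})$. By (16) and (17), $\|s^kH\|_1\le C\lambda^{k-1}$ for $k=0,1,2$. The explicit impulse response of $f$ shows that the step response of $s^kH$ is bounded by $C\lambda^{k-2}$.

For constant $d$, write $w=W(0,d)+\tilde w$. While $z\in\mathcal Z_\varepsilon$, Lemma 1(a) gives $|\tilde w|\le C_0\varepsilon^{-1/2}|z|$, so

$$
\sup|z|\le C\lambda^{-2}+C\lambda^{-1}\varepsilon^{-1/2}\sup|z| .
$$

For large $C_3$ the last coefficient is at most $1/2$. Then $|z|\le2C\varepsilon/C_3$, which keeps $z$ in the interior of $\mathcal Z_\varepsilon$ for all time. By (11), the torque excursion is at most $C+C\lambda\sup|\tilde w|=O(1)$. Since $\|\mathcal T(0)\|\le C\lambda^{-2}$ and the loop gain is at most $1/2$, the convergence argument of Lemma 2 applies unchanged. ∎
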